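\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{\bf How many cells does it take to tell a parent from an ancestor? Exact minimax limits for direct effects in Perturb-seq}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbing each of $p$ genes identifies a causal gene network from single-cell counts, even under arbitrary hidden confounding. Large screens, however, have far fewer cells per perturbation than genes, and the guarantees available in that regime rest on sparsity. We determine what $n$ cells per perturbation reveal about one direct effect when the coefficient matrix is only assumed to have operator norm at most $r$. If directed paths have at most $L\ge2$ edges, and $\kappa$ bounds the largest eigenvalue of the covariance of latent expression, the minimax squared error has order $\min\{1,\,n^{-1}(\kappa+p/n)(1+p/n)^{L-2}\}$. For bounded $\kappa$, separating parents from other ancestors therefore takes $p^{1-1/L}$ cells per perturbation. With no bound on path length and $r<1$, we find the limiting risk exactly, and it is a staircase: for bounded $\kappa$, the minimax root mean squared error tends to $r^{d+1}$ whenever $p^{1-1/d}\ll n\ll p^{1-1/(d+1)}$. Under unrestricted confounding it stays at $r^2$ throughout $1\ll n\ll p$, and a shrunken total effect is then asymptotically minimax. The upper bounds are attained by an explicit estimator that uses no causal ordering. The lower bounds hold even if the graph and the magnitudes of all coefficients are known.
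\end{abstract}

\section{Introduction}

Perturb-seq records the transcriptome of single cells after targeted CRISPR interventions, and a single screen can cover thousands of genes \citep{dixit,replogle}. Comparing perturbed cells with controls shows which genes respond to which. A causal gene network asks for more, because it must separate direct regulation from responses passed on by other genes. In a directed acyclic graph (DAG), this is the difference between a parent and an ancestor.

At the population level the problem is well understood. In linear models, intervening on every variable determines the direct effects despite hidden confounders \citep{hyttinen}. \citet{brown} estimate them by a sparse approximate inverse of the matrix of total effects. \citet{park} prove identification in a log-linear structural equation model observed through Poisson counts, without faithfulness. Their method, ARGEN, gives Wald tests that are valid as the number of cells grows with the set of genes fixed. \citet{chen} develop a related approach that adjusts for recorded proxies of the confounders.

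Less is known when genes outnumber the cells per perturbation. For latent Gaussian networks with Poisson counts, \citet[Theorem~5.2]{zhang} bound the entrywise error by $\sqrt{\log p/n}$ times a factor that is at least quadratic in the largest $\ell_1$ norm of a row or column of the coefficient matrix. This is effective for sparse networks. If regulation is spread over many weak edges, as the omnigenic view suggests \citep{boyle}, those norms can have order $\sqrt p$, and the bound is uninformative for $n\le p$. We know of no earlier result that says what is achievable in that case.

In this paper we answer that question in the model of \citet{park}, with randomly assigned guides. Theorem~\ref{thm:depth} gives the minimax rate for a direct effect as a function of $n$, $p$, the depth of the DAG and the strength of confounding, with no logarithmic gap. Theorem~\ref{thm:stairs} removes the depth restriction and gives the limiting minimax risk with its exact constant. Both show that confounding, which costs nothing for identification, can cost a power of $p$ in sample size.

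The closest statistical work is that of \citet{kong} on the unexplained variance in a dense regression. They approximate a matrix inverse by a polynomial, estimate each monomial without bias, and obtain upper and lower sample size bounds of the form $p^{1-c/\log(1/\epsilon)}$ for accuracy $\epsilon$. Our estimator follows their strategy. Related thresholds are known for one entry of a precision matrix, where order $p$ samples are needed \citep{eldan}, for many weak instruments, where a square-root threshold appears \citep{mikusheva}, and in query complexity, where the exponent $1-1/L$ appears \citep{bansal}. Our lower bounds use the information-percolation inequality of \citet{polyanskiy} and \citet{abbe}. The main new ingredient is a family of acyclic networks for which that inequality matches the error of the polynomial estimator exactly, together with a least favourable confounder.

\section{A statistical framework for screens with few cells per gene}

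\subsection{Motivation: parents and ancestors in a large screen}\label{sec:motivation}

The K562 data analysed by \citet{park} contain 1,869 perturbed genes, with between 5 and 1,996 cells for each. Those authors first find ancestors, by collecting the genes that respond to a perturbation, then the genes that respond to perturbing those, and so on. They then select parents among the ancestors, and they report a shallow fitted network. Detecting one sizeable response needs a number of cells that does not depend on $p$. Deciding whether it is direct means accounting for every possible mediator. This suggests three questions.
(a) How many cells does that decision need, and does it help that the network is shallow?
(b) With fewer cells than that, how accurately can a direct effect still be estimated?
(c) What does robustness to arbitrary confounding cost?

\subsection{Observed data and model}

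Cells are divided into a control group $g=0$ and groups $g\in[p]$, in which gene $g$ is perturbed. Cells are independent, and identically distributed within groups. In each cell we observe a size factor $\ell\ge1$ and counts $Y_1,\dots,Y_p$ satisfying
\begin{equation}\label{eq:model}
Y_j\mid\mu,\ell\ \stackrel{ind}{\sim}\ \mathrm{Poisson}(\ell\mu_j),\qquad
\log\mu=\Theta\log\mu+\tau_ge_g+W .
\end{equation}
Here $e_g$ is a coordinate vector, $e_0=0$, and $\theta_{jk}$, the $(j,k)$ entry of $\Theta$, is the direct effect of gene $k$ on gene $j$. The nonzero entries of $\Theta$ form a DAG. Its \emph{depth} is the largest number of edges in a directed path.

The vector $W$ collects the intercepts, covariates, hidden confounders and structural noise. Its coordinates may be dependent, and its law is unknown but the same in every group. Model \eqref{eq:model} thus covers that of \citet{park} when guides are assigned independently of the covariates. The gamma factors of their negative binomial version can also be absorbed into $W$.

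Let $T=(I-\Theta)^{-1}$, and let $B=T-I=\Theta T$ be the matrix of \emph{total effects}. Acyclicity gives $T_{gg}=1$. With $\Lambda=\exp(TW)$ denoting unperturbed expression, a cell in group $g$ has
\begin{equation}\label{eq:reduced}
\mu_j=\Lambda_j\exp(\tau_gT_{jg}).
\end{equation}
We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The notation $a\ll b$ means $a/b\to0$.

\section{Minimax limits for direct effects}\label{sec:limits}

Fix constants $r>0$ and $M\ge2$, and let $\kappa\in[1,M^2p]$ vary freely with $n$ and $p$.

\begin{assumption}[Bounded gain]\label{as:gain}
The matrix $\Theta$ is acyclic and $\|\Theta\|\le r$.
\end{assumption}

\begin{assumption}[Guides, expression and confounding]\label{as:nuisance}
For every $j\in[p]$, we have $M^{-1}\le|\tau_j|\le M$, $\E\Lambda_j\ge M^{-1}$ and $\E\Lambda_j^4\le M^4$. Moreover, $\|\Cov(\Lambda)\|\le\kappa$.
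\end{assumption}

\begin{assumption}[Design]\label{as:design}
There are $n$ cells for each perturbation and at least $np/M$ control cells.
\end{assumption}

Assumption~\ref{as:gain} allows every gene to have of order $p$ parents. A hidden factor with loadings of order one on $s$ genes makes $\|\Cov(\Lambda)\|$ of order at least $s$. The moment condition alone implies $\|\Cov(\Lambda)\|\le M^2p$, so the choice $\kappa=M^2p$ means \emph{unrestricted confounding}. Assumption~\ref{as:design} says that at least a fixed fraction of the screen consists of controls.

Let $\cP_L$ be the set of models that satisfy Assumptions~\ref{as:gain} and~\ref{as:nuisance} and have depth at most $L$, where $L=\infty$ is allowed. For $j\ne k$, define
\[
\cR_L=\inf_{\hat\theta}\ \sup_{\cP_L}\ \{\E(\hat\theta-\theta_{jk})^2\}^{1/2},
\]
where the infimum is over all estimators based on the whole screen. By symmetry, $\cR_L$ does not depend on the pair. The results are expressed through the nondecreasing sequence
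\begin{equation}\label{eq:V}
V_1=\frac1n,\qquad V_d=\frac1n\Big(\kappa+\frac pn\Big)\Big(1+\frac pn\Big)^{d-2}\quad(d\ge2).
\end{equation}
All proofs are in the Supplementary Material, which follows the references.

\begin{thm}[Minimax rate at bounded depth]\label{thm:depth}
Let $1\le L<\infty$. There are $c,C>0$, depending only on $(r,M,L)$, such that for all $n\ge1$, $p\ge L+1$ and $\kappa\in[1,M^2p]$,
\[
c\min(1,V_L)\le\cR_L^2\le C\min(1,V_L).
\]
\end{thm}

For $L\ge2$, uniformly consistent estimation is therefore possible if and only if
\begin{equation}\label{eq:threshold}
n\gg\max\big\{p^{1-1/L},\ (\kappa p^{L-2})^{1/(L-1)}\big\}.
\end{equation}
Confounding leaves this threshold unchanged up to $\kappa=p^{1/L}$, and unrestricted confounding raises it to $p$. The same threshold governs testing, which answers question (a). The following corollary gives the impossibility half, and Theorem~\ref{thm:upper} supplies the matching test.

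\begin{cor}[Parent versus ancestor]\label{cor:test}
Let $2\le L<\infty$ and $p\ge L+1$. For some $c=c(r,M,L)>0$, every test of $\theta_{jk}=0$ against $|\theta_{jk}|\ge2c\min(1,V_L^{1/2})$ over $\cP_L$ has worst-case error probabilities that sum to at least $1/2$. This remains true if it is known that $k$ is an ancestor of $j$ with $|B_{jk}|\ge c\min(1,V_L^{1/2})$.
\end{cor}

Our second theorem answers question (b), for networks of any depth.

\begin{thm}[Exact limiting risk]\label{thm:stairs}
Fix an integer $d\ge1$, and consider any sequence $(n,p,\kappa)$ along which $V_{d+1}\to\infty$. If $r<1$ and $V_d\to0$, then
\[
\cR_\infty\longrightarrow r^{d+1}.
\]
If $r\ge1$, then $\cR_\infty\to r$, which is the worst-case risk of the estimator $\hat\theta=0$.
\end{thm}

To read the theorem, let $r<1$, $n\asymp p^\gamma$ and $\kappa\asymp p^\alpha$, with $0<\gamma<1$ and $0\le\alpha\le1$. For $d\ge2$, the exponent of $p$ in $V_d$ is $\max(\alpha,1-\gamma)-1+(d-1)(1-\gamma)$. Hence
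\[
\cR_\infty\to r^{1+\lfloor x\rfloor},\qquad x=\min\Big\{\frac1{1-\gamma},\ 1+\frac{1-\alpha}{1-\gamma}\Big\},
\]
unless $x\in\{2,3,\dots\}$. Table~\ref{tab:stairs} shows the first steps. Within a step, multiplying the number of cells by a power of $p$ does not change the limiting risk.

\begin{table}[ht]\centering
\begin{tabular}{lcccc}
\toprule
 & $0<\gamma<\frac12$ & $\frac12<\gamma<\frac23$ & $\frac23<\gamma<\frac34$ & $\frac34<\gamma<\frac45$\\
\midrule
$\kappa$ bounded & $r^2$ & $r^3$ & $r^4$ & $r^5$\\
$\kappa\asymp\sqrt p$ & $r^2$ & $r^3$ & $r^3$ & $r^4$\\
unrestricted confounding & $r^2$ & $r^2$ & $r^2$ & $r^2$\\
\bottomrule
\end{tabular}
\caption{Limit of the minimax root mean squared error when $n\asymp p^\gamma$ and $r<1$.}\label{tab:stairs}
\end{table}

The last row answers question (c). Under unrestricted confounding the limit is $r^2$ whenever $1\ll n\ll p$. It is attained by multiplying the estimated total effect of $k$ on $j$ by $1-r^2$. In the worst case, the other $p-1$ perturbations then contribute nothing to the limiting accuracy.

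\begin{rmk}[Side information and faithfulness]
The lower bounds in Theorems~\ref{thm:depth} and~\ref{thm:stairs} are proved on families whose members share the same DAG, the same $|\theta_{uv}|$ for all $u,v$, the same $\tau$ and the same law of $\Lambda$. Knowing the ancestor sets, or having more controls, therefore does not remove them.

Nor does it help to assume that every ancestor has a nonzero total effect. Matrices with that property are dense among those with a given support and norm at most $r$. In the families just mentioned, the risk of any estimator clipped to $[-r,r]$ is continuous in $\Theta$ when $\tau$ and the law of $\Lambda$ are held fixed.
\end{rmk}

\section{Estimation without a causal ordering}\label{sec:estimation}

The estimator has a degree $d$ and a step size $\omega$. We use it in two settings, in each of which $t$ bounds $\|T\|$ and $b$ will bound the approximation error:
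\begin{equation}\label{eq:settings}
\begin{array}{lllll}
\cP_L,\ L<\infty: & d=L, & \omega=1, & t=\sum_{i=0}^Lr^i, & b=0;\\[3pt]
\cP_\infty,\ r<1: & d\ge1, & \omega=1-r^2, & t=(1-r)^{-1}, & b=r^{d+1}.
\end{array}
\end{equation}

\subsection{Estimation of the total effects}

Let $z_{lg}$ be the mean of $Y_l/\ell$ in group $g$. Its logarithm is the proxy for expression used by \citet{park}. By \eqref{eq:reduced}, for $l\ne g$,
\[
B_{lg}=f(z_{lg},z_{l0},z_{gg},z_{g0}),\qquad f(x)=\frac{\log(x_1/x_2)}{\log(x_3/x_4)} .
\]
The argument of $f$ lies in the compact set of $x\in[M^{-1}e^{-Mt},Me^{Mt}]^4$ with $|\log(x_3/x_4)|\ge1/M$. Fix a smooth, compactly supported $\varphi:\mathbb R^4\to\mathbb R$ that equals $f$ on a neighbourhood of this set.

Put $h=\lfloor n/(2dM)\rfloor$. If $h=0$, we estimate $\Theta$ by zero. Otherwise, for each $g\in[p]$, take $2h$ cells from group $g$ and pair them with $2h$ controls that are used nowhere else. Let $\bar x$, $\bar x'$ and $\bar x''$ be the sample versions of $(z_{lg},z_{l0},z_{gg},z_{g0})$ from all $2h$ pairs, the first $h$ and the last $h$. Following \citet{quenouille}, set
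\begin{equation}\label{eq:Bhat}
\hat B_{lg}=2\varphi(\bar x)-\tfrac12\{\varphi(\bar x')+\varphi(\bar x'')\}\quad(l\ne g),\qquad \hat B_{gg}=0 .
\end{equation}
The correction is needed because entrywise biases of order $1/n$ can have operator norm of order $p/n$. By Assumption~\ref{as:design}, there are enough cells to form $d$ independent copies $\hat B_1,\dots,\hat B_d$.

\subsection{Estimation of the direct effects}

Although $\Theta=I-(I+B)^{-1}$, the noise in $\hat B$ is not small in operator norm when $n\ll p$. We therefore replace the inverse by $d$ steps of the classical Richardson iteration, and use an independent copy of $\hat B$ for each factor. Define
\begin{equation}\label{eq:estimator}
q(x)=\omega x\sum_{i=0}^{d-1}\{1-\omega(1+x)\}^i=\sum_{m=1}^dq_mx^m,\qquad
\hat\Theta=\sum_{m=1}^dq_m\,\hat B_1\hat B_2\cdots\hat B_m .
\end{equation}
At depth three, for example, $\hat\Theta=\hat B_1-\hat B_1\hat B_2+\hat B_1\hat B_2\hat B_3$. Given the $\hat B_i$, one row of $\hat\Theta$ costs $O(dp^2)$ operations.

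\subsection{Estimation of the parent sets}

To treat all pairs at once, split the screen into $\lceil24\log p\rceil$ disjoint parts, each with $n'=\lfloor n/\lceil24\log p\rceil\rfloor$ cells per perturbation. Let $\tilde\Theta$ be the entrywise median of the estimators \eqref{eq:estimator} computed from the parts. Write $V_d'$ for \eqref{eq:V} with $n'$ in place of $n$.

\begin{thm}[Accuracy of the estimator]\label{thm:upper}
In either setting of \eqref{eq:settings}, there is $C=C(r,M,d)$ for which the following hold uniformly over the class. If $V_d\le1$, then for all $j\ne k$,
\[
\{\E(\hat\theta_{jk}-\theta_{jk})^2\}^{1/2}\le b+CV_d^{1/2}.
\]
If $n'\ge1$ and $V_d'\le1$, then with probability at least $1-1/p$,
\[
\max_{j\ne k}|\tilde\theta_{jk}-\theta_{jk}|\le\epsilon:=b+C(V_d')^{1/2}.
\]
\end{thm}

On the last event, the sets $\hat{pa}(j)=\{k\ne j:|\tilde\theta_{jk}|>\epsilon\}$ contain only true parents, so they form a DAG. They also contain every parent with $|\theta_{jk}|>2\epsilon$, however many weak edges surround it.

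\section{Least favourable networks}\label{sec:relay}

Without faithfulness, the ancestor search described in Section~\ref{sec:motivation} may need several rounds to get from a gene to its own child. The number of rounds is irrelevant for identification, but it determines the exponent in our lower bounds.

\begin{defn}[Relay]
An \emph{$m$-relay} is an acyclic matrix $\Theta^\circ$ whose nodes are partitioned into nonempty levels $S_0=\{k\},S_1,\dots,S_{m-1},S_m=\{j\}$ such that $k$ has no parents, $j$ has no children, and the total effects satisfy
\[
B^\circ_{a'a}=0\quad\text{whenever }a\in S_i\text{ and }a'\notin S_i\cup S_{i+1}.
\]
Here $S_{m+1}=\emptyset$. Nodes other than $k$ and $j$ are called \emph{inner} nodes.
\end{defn}

In a relay, the search needs at least $m$ rounds to reach $j$ from $k$. Nevertheless, the direct effect of $k$ on $j$ can be large.

\begin{lem}[Relays with large direct effects]\label{lem:relay}
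Let $r>0$.
\begin{enumerate}
\item[(i)] For each $m\ge1$, there is an $m$-relay with $m+1$ nodes, $\|\Theta^\circ\|\le r$ and $\theta^\circ_{jk}\ne0$.
\item[(ii)] For each $d\ge1$ and $\varepsilon>0$, there is a $(d+1)$-relay with $\|\Theta^\circ\|\le r$ and $|\theta^\circ_{jk}|\ge r\min(r,1)^d-\varepsilon$.
\end{enumerate}
\end{lem}

Part (ii) is guided by a classical fact from optimal recovery \citep[see][]{micchelli}. Among analytic functions bounded by one on the unit disc with a zero of order $d$ at $r<1$, the Blaschke product $\{(z-r)/(1-rz)\}^d$ has the largest modulus at the origin, namely $r^d$. We approximate each factor by a finite acyclic circuit and connect the $d$ circuits in series.

To obtain a hard screen, we replace every inner node by order $p$ genes with random signs. The sign of $\theta_{jk}$ can then be learned only by following a chain of weak responses through all the levels. The informative chains have total weight of order $n(n/p)^{m-1}$. A confounder that imitates the response of the last inner level gives a second family, with total weight of order $(n/\kappa)(n/p)^{m-2}$. For $n\le p$, the smaller of these two quantities has order $1/V_m$.

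\section{Discussion}

Identification of a gene network does not depend on its depth or on the strength of confounding, but the number of cells required depends on both. If hidden variation is moderate, the strong edges of a shallow, dense network can be recovered with far fewer cells per perturbation than genes. If it is unrestricted, no method can do so uniformly. The quantity that separates these cases, $\|\Cov(\Lambda)\|$, is identified from control cells alone.

The results have several limitations. They concern the worst case, and we report no numerical experiments. The constants in Theorem~\ref{thm:upper} are not optimized, and the estimator needs the bounds $r$ and $M$, as well as $L$ in the first setting. The upper bounds use a fixed fraction of controls and guides assigned independently of covariates. Assumption~\ref{as:nuisance} constrains expression rather than the structural disturbances. In our confounded family every log expression has bounded variance, but $W_j$ can have variance of order $\kappa$, so bounding each $\Var(W_j)$ as well could reduce the cost of confounding. Finally, we have not determined the exact constant at finite depth, or the limiting risk at the edge of a step, where $V_d\asymp1$.

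\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Analysis of the estimator}

In this section, $C$ depends only on $(r,M,d)$ and may change from line to line. If $h\ge1$, then $h\ge n/(4dM)$.

\begin{lem}[Total effects]\label{lem:total}
Let $h\ge1$. The columns of $\hat B$ in \eqref{eq:Bhat} are independent, and for all $l,g\in[p]$,
\[
|\E\hat B_{lg}-B_{lg}|\le C/n^2,\qquad \Var(\hat B_{lg})\le C/n,\qquad \|\Cov(\hat Be_g)\|\le CV_2 .
\]
\end{lem}

\begin{proof}
Different columns use different cells, so they are independent. The diagonal is estimated without error, so let $l\ne g$.

Put $Z=Y/\ell$. Since $\ell\ge1$, we have $\E(Z_l^4\mid\mu,\ell)\le\mu_l^4+6\mu_l^3+7\mu_l^2+\mu_l$. Also, $\Cov(Z)=\Cov(\mu)+\operatorname{diag}\{\E(\mu_l/\ell)\}$. By \eqref{eq:reduced} and $|\tau_gT_{lg}|\le Mt$, every group satisfies
\begin{equation}\label{eq:Z}
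\E Z_l^4\le C,\qquad\|\Cov(Z)\|\le C\kappa .
\end{equation}

Let $x=(z_{lg},z_{l0},z_{gg},z_{g0})$, and let $\bar x_N$ be its sample version from $N$ pairs. The vector $\bar x_N-x$ has mean zero and covariance proportional to $1/N$. Its third moments are $O(N^{-2})$, and $\E|\bar x_N-x|^4\le CN^{-2}$. All derivatives of $\varphi$ are bounded, so Taylor expansion with a fourth-order remainder gives
\[
\E\varphi(\bar x_N)=B_{lg}+a_{lg}/N+O(N^{-2}),
\]
where $a_{lg}$ does not depend on $N$. The terms involving $a_{lg}$ cancel in \eqref{eq:Bhat}, which proves the first bound.

Let $\Delta_{lg}$ and $\Delta_{l0}$ be the relative errors of the sample means of $Z_l$ over the $2h$ perturbed cells and their $2h$ controls. Since $\bar x=(\bar x'+\bar x'')/2$, a first-order expansion of \eqref{eq:Bhat} gives
\[
\hat B_{lg}-B_{lg}=\frac{\Delta_{lg}-\Delta_{l0}}{\tau_g}-B_{lg}\frac{\Delta_{gg}-\Delta_{g0}}{\tau_g}+\zeta_l,\qquad\E\zeta_l^2\le C/n^2 .
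\]
This proves the second bound. Now regard the three terms as vectors indexed by $l\ne g$. By \eqref{eq:Z}, the covariance of the first has norm at most $C\kappa/n$. The second is a scalar of variance at most $C/n$ times a vector of length at most $t+1$. The covariance of the third has norm at most $\sum_l\E\zeta_l^2\le Cp/n^2$. The last bound follows, because $V_2=\kappa/n+p/n^2$ and $\kappa\ge1$.
\end{proof}

\begin{lem}[Products]\label{lem:product}
If $h\ge1$, $V_d\le1$ and $1\le m\le d$, then $\E\{(\hat B_1\cdots\hat B_m-B^m)_{jk}\}^2\le CV_d$.
\end{lem}

\begin{proof}
The case $m=1$ follows from Lemma~\ref{lem:total}. Let $m\ge2$ and $\bar B=\E\hat B$. The entrywise bias bound gives $\|\bar B-B\|\le Cp/n^2\le CV_d$. Hence $\|\bar B\|\le C$ and $\|\bar B^m-B^m\|\le CV_d\le CV_d^{1/2}$.

The matrix $E_i=\hat B_i-\bar B$ has independent, centred columns. For fixed vectors $u,v$ we therefore have $\E(u^\top E_iv)^2=\sum_gv_g^2\,u^\top\Cov(\hat Be_g)u$. Lemma~\ref{lem:total} yields
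\begin{equation}\label{eq:three}
\E(e_l^\top E_iv)^2\le\frac Cn|v|^2,\qquad
\E(u^\top E_iv)^2\le CV_2|u|^2|v|^2,\qquad
\E|\hat B_iv|^2\le C\Big(1+\frac pn\Big)|v|^2,
\end{equation}
where the third inequality follows by summing the first over $l$. Consider the telescoping identity
\[
(\hat B_1\cdots\hat B_m-\bar B^m)_{jk}=\sum_{i=1}^me_j^\top\bar B^{i-1}E_iv^{(i)},\qquad v^{(i)}=\hat B_{i+1}\cdots\hat B_me_k .
\]
The vector $v^{(i)}$ is independent of $E_i$, and $\E|v^{(i)}|^2\le C(1+p/n)^{m-i}$. By the first inequality in \eqref{eq:three}, the term $i=1$ has second moment at most $Cn^{-1}(1+p/n)^{m-1}\le CV_m$. By the second inequality, each term $i\ge2$ has second moment at most $CV_2(1+p/n)^{m-i}\le CV_m$. Finally, $V_m\le V_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=I-\omega T$. Since $\omega B=\Theta(I-R)$, we have
\[
\Theta-q(B)=\Theta R^d .
\]
In the first setting of \eqref{eq:settings}, $R=-\Theta T$ and $\Theta^{L+1}=0$, so $q(B)=\Theta$. In the second, $R=(r^2I-\Theta)T$. For any $v$, with $y=Tv$,
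\[
|Rv|^2-r^2|v|^2=|r^2y-\Theta y|^2-r^2|y-\Theta y|^2=(1-r^2)(|\Theta y|^2-r^2|y|^2)\le0 .
\]
Thus $\|R\|\le r$. In both settings, $\|\Theta-q(B)\|\le b$.

Lemma~\ref{lem:product} gives $\E\{\hat\theta_{jk}-q(B)_{jk}\}^2\le CV_d$ when $h\ge1$. This also holds when $h=0$, since then $V_d\ge1/n>1/(2dM)$ and $\|q(B)\|\le C$. The first claim follows.

By Markov's inequality, the estimator from each part of the split screen lies within $2(CV_d')^{1/2}$ of $q(B)_{jk}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to do so with probability at most $\exp(-\lceil24\log p\rceil/8)\le p^{-3}$. A union bound over pairs proves the second claim.
\end{proof}

\section{Construction of relays}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Let $N$ denote a square matrix with ones just below the diagonal and zeros elsewhere.

(i) Take $N$ of size $m+1$, with one node per level, and put $\rho=r/(1+r)$. The matrix $\Theta^\circ=I-(I+\rho N)^{-1}=-\sum_{i=1}^m(-\rho N)^i$ is strictly lower triangular and has $B^\circ=\rho N$, so it is an $m$-relay. Its norm is at most $\rho/(1-\rho)=r$, and $|\theta^\circ_{jk}|=\rho^m$.

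(ii) \emph{One stage.} Fix $\lambda\in(0,1)$, and put $r_0=\lambda r$, $\rho=\lambda\min(r,1)$ and $\bar\rho=(1-\rho^2)^{1/2}$. Take $N$ of size $K$, and let $u=K^{-1/2}(1,\dots,1)^\top$. Define
\[
\rho_K=\rho\bar\rho^2\,u^\top(I-\rho^2N)^{-1}Nu=\rho(1-\rho^2)\sum_{i\ge0}\rho^{2i}\Big(1-\frac{i+1}K\Big)_+,
\]
so that $\rho_K\to\rho$ as $K\to\infty$, and let
\[
Q=\begin{pmatrix}1&0\\0&(\rho/r_0)N\end{pmatrix}
\begin{pmatrix}-\rho_K&\bar\rho u^\top\\ \bar\rho u&\rho I\end{pmatrix}.
\]
The first factor has norm one. With $\rho$ in place of $\rho_K$, the second factor acts orthogonally on the span of $(1,0)$ and $(0,u)$, and as multiplication by $\rho$ on the orthogonal complement. Hence $\|Q\|\le1+|\rho-\rho_K|$.

\emph{The series connection.} Give each of $S_1,\dots,S_d$ exactly $K$ nodes, and write vectors as $v=(v_k,x_1,\dots,x_d,v_j)$ with $x_i\in\mathbb R^K$. Define the linear map $\Theta^\circ$ by
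\[
y_0=v_k,\qquad\binom{y_i}{x_i'}=Q\binom{y_{i-1}}{x_i}\quad(1\le i\le d),\qquad
\Theta^\circ v=r_0\,(0,x_1',\dots,x_d',y_d).
\]
The vector $x_i'$ depends only on $v_k,x_1,\dots,x_{i-1}$ and $Nx_i$, and $y_d$ does not depend on $v_j$. So $\Theta^\circ$ is strictly lower triangular, with $k$ first and $j$ last. Each of the $d$ steps applies $Q$ to some coordinates and leaves the others fixed. Therefore
\[
\|\Theta^\circ\|\le r_0(1+|\rho-\rho_K|)^d\le r
\]
for large $K$. Taking $v=e_k$ gives $\theta^\circ_{jk}=r_0(-\rho_K)^d$, whose modulus tends to $\lambda^{d+1}r\min(r,1)^d$. The required bound on $|\theta_{jk}^\circ|$ follows by taking $\lambda$ near one and then $K$ large.

\emph{The relay property.} Let $a\in S_i$, and let $v=(I-\Theta^\circ)^{-1}e_a$, so that $v=\Theta^\circ v+e_a$. By triangularity, $v$ vanishes on the levels before $S_i$. For $i<l\le d$, the equation on $S_l$ reads $x_l=\rho\bar\rho Nu\,y_{l-1}+\rho^2Nx_l$. Hence
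\[
x_l=\rho\bar\rho(I-\rho^2N)^{-1}Nu\,y_{l-1},\qquad y_l=-\rho_Ky_{l-1}+\bar\rho u^\top x_l=0,
\]
by the definition of $\rho_K$. It follows that $x_l=0$ for $l\ge i+2$, and that $v_j=r_0y_d=0$ if $i\le d-1$. Thus $v$ is supported on $S_i\cup S_{i+1}$.
\end{proof}

\section{Information about a direct effect}

For laws with densities $f_+$ and $f_-$, write $H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$. The next lemma is a form of the information-percolation bound of \citet{polyanskiy} and \citet{abbe}. We include a proof, following the channel comparison argument of the former.

\begin{lem}[Information percolation]\label{lem:perc}
Consider a finite graph with distinct vertices $j$ and $k$. Let $s_k=1$, and let the other $s_v$ be independent uniform signs. Given $s$, let the observations $O_e$ on the edges $e=\{u,v\}$ be independent, with law $P_e^+$ or $P_e^-$ according to the sign of $s_us_v$. Put $\eta_e=H^2(P_e^+,P_e^-)$, and let $P_\pm$ be the law of all observations given $s_j=\pm1$. Then
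\[
\TV(P_+,P_-)^2\le2\sum_{\Gamma}\prod_{e\in\Gamma}\eta_e,
\]
where the sum is over self-avoiding paths $\Gamma$ from $k$ to $j$.
\end{lem}

\begin{proof}
Fix an edge with densities $f_\pm$. Let $\xi$ be a sign with $\mathbb P(\xi=1)=\pi$, and let $O$ have density $f_\xi$ given $\xi$. Write $F(\pi)=I(\xi;O)$ for the mutual information and $F_0(\pi)$ for the entropy of $\xi$. By Cauchy--Schwarz, $(\sqrt{f_+}+\sqrt{f_-})^2\le\{\pi f_++(1-\pi)f_-\}/\{\pi(1-\pi)\}$. Hence
\[
-F''(\pi)=\int\frac{(f_+-f_-)^2}{\pi f_++(1-\pi)f_-}\le\frac{\eta_e}{\pi(1-\pi)}=-\eta_eF_0''(\pi),
\]
so $\eta_eF_0-F$ is concave. For any Markov chain $X\to\xi\to O$, put $\pi_X=\mathbb P(\xi=1\mid X)$. Jensen's inequality gives
\[
I(X;O)=F(\pi)-\E F(\pi_X)\le\eta_e\{F_0(\pi)-\E F_0(\pi_X)\}=\eta_eI(X;\xi).
\]
By data processing, $\eta_e$ may be replaced by $\min(\eta_e,1)$.

Apply this with $X=s_j$ and $\xi=s_us_v$, conditionally on the observations from all other edges. It shows that the information about $s_j$ does not decrease if $O_e$ is replaced by an observation that reveals $s_us_v$ with probability $\min(\eta_e,1)$, and otherwise reveals nothing. Make this replacement on each edge in turn.

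If the revealed edges do not connect $j$ to $k$, flipping every sign in the component of $j$ preserves the observations, so $s_j$ remains uniform. By a union bound, the original information $I$ is at most $(\log2)\sum_\Gamma\prod_{e\in\Gamma}\eta_e$. Pinsker's inequality, applied to each of $P_\pm$ and their average, gives $\TV(P_+,P_-)^2\le2I$.
\end{proof}

\begin{lem}[Hiding the sign of a direct effect]\label{lem:lift}
Let $\Theta^\circ$ be an $m$-relay with norm at most $r$, depth at most $L$ and at most $p$ nodes. There are $c_0\in(0,1]$ and $C$, depending only on $\Theta^\circ$ and $M$, with the following property. If $\delta\in(0,1]$, and either $n\le c_0p$ or $m\le2$, then there are two priors on $\cP_L$ under which $\theta_{jk}=\delta\theta^\circ_{jk}$ and $\theta_{jk}=-\delta\theta^\circ_{jk}$, respectively, and whose data laws satisfy
\[
\TV(P_+,P_-)^2\le C\delta^2/V_m .
\]
\end{lem}

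\begin{proof}
\emph{The networks.} Suppose first that $m\ge2$, and let $K_0$ be the number of inner nodes. Assign to the inner nodes $a$ disjoint sets $G_a\subset[p]\setminus\{j,k\}$, each of size $w=\lfloor(p-2)/K_0\rfloor\ge p/(6K_0)$. Genes in $G_a$ are called inner genes and inherit the level of $a$. Any remaining genes are isolated.

Given signs $s_v$ with $s_k=1$, let $J_s$ be the matrix with orthonormal columns
\[
J_se_k=e_k,\qquad J_se_a=w^{-1/2}\sum_{v\in G_a}s_ve_v,\qquad J_se_j=s_je_j .
\]
Let $D$ be diagonal, with entry $\delta$ at $k$ and one elsewhere, and put $\Theta^s=J_s\Theta^\circ DJ_s^\top$. Then $\|\Theta^s\|\le r$ and $\theta^s_{jk}=s_j\delta\theta^\circ_{jk}$. Every directed walk of $\Theta^s$ maps to one of $\Theta^\circ$, so $\Theta^s$ is acyclic with depth at most $L$.

Row $k$ of $\Theta^\circ$ is zero, so $D\Theta^\circ=\Theta^\circ$. Summing the powers of $\Theta^s$ therefore gives $B^s=J_sB^\circ DJ_s^\top$. Thus
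\begin{equation}\label{eq:beta}
B^s_{uv}=s_us_v\beta_{uv},\qquad|\beta_{uv}|\le C\nu_u\nu_v,
\end{equation}
where $\nu_k=\delta$, $\nu_j=1$, and $\nu_v=w^{-1/2}$ for inner genes. The numbers $\beta_{uv}$ do not depend on $s$, and they vanish unless $u$ is on the level of $v$ or the next one. At most one of $\beta_{uv}$ and $\beta_{vu}$ is nonzero.

Take $\tau_g=-1$ for all $g$, and $\ell=1$. Any chosen law of $\Lambda$ is realized by setting $W=(I-\Theta^s)\log\Lambda$. In each family below the signs are random, and the two priors are obtained by conditioning on $s_j=\pm1$.

\emph{Family I: no confounding.} Let $\Lambda_v=1$ for all $v$, and let the signs of $j$ and of the inner genes be independent and uniform. Given $s$, all counts are independent. For $u\ne v$, the $n$ counts of gene $u$ in group $v$ are Poisson with mean $\exp(-s_us_v\beta_{uv})$. When $\beta_{uv}\ne0$, they form the observation on the edge $\{u,v\}$, with
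\begin{equation}\label{eq:eta}
\eta_{uv}\le n(e^{\beta_{uv}/2}-e^{-\beta_{uv}/2})^2\le Cn\nu_u^2\nu_v^2 .
\end{equation}
All other counts, including those of the controls, are independent of the signs and of these observations.

A path from $k$ to $j$ visits every level, so it has $i\ge m-1$ inner genes. There are at most $p^i$ paths with $i$ inner genes, and each has weight at most $\delta^2(Cn)^{i+1}w^{-2i}$. If $n\le c_0p$ with $c_0$ small enough, Lemma~\ref{lem:perc} gives
\begin{equation}\label{eq:famI}
\TV^2\le C\delta^2n\sum_{i\ge m-1}(Cn/p)^i\le C\delta^2n(n/p)^{m-1}.
\end{equation}

\emph{Family II: a confounder on the last inner level.} Let $G$ be the set of genes on level $m-1$. Give all of them the sign $s_j$. The sign $s_j$ and the signs of the other inner genes are independent and uniform. In each cell, draw independent standard normal variables $U_a$ for $a\in S_{m-1}$, and set
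\[
\Lambda_v=\exp(\sigma U_a)\quad(v\in G_a\subset G),\qquad\Lambda_v=1\quad(v\notin G),\qquad\sigma^2=\frac{\kappa}{4M^2p}\le\frac14 .
\]
Assumption~\ref{as:nuisance} holds, because $\E\Lambda_v\ge1$, $\E\Lambda_v^4\le e^2\le M^4$, and
\[
\|\Cov(\Lambda)\|=we^{\sigma^2}(e^{\sigma^2}-1)\le2p\sigma^2\le\kappa .
\]

Given $s$, the counts of genes outside $G$ are mutually independent and independent of the counts on $G$. In group $v$, the counts on $G$ have a law free of $s$ unless $v$ is on level $m-2$. Indeed, earlier levels do not affect $G$, and $s_us_v=1$ for $u,v\in G\cup\{j\}$. For the same reasons, the counts of gene $j$ have a law free of $s$ in every group.

Let $v$ be on level $m-2$, and write $\beta_{av}$ for the common value of $\beta_{uv}$ over $u\in G_a$. In a cell of group $v$, the counts on $G$ are generated by a fixed Markov kernel from the Gaussian vector
\[
(\sigma U_a-s_js_v\beta_{av})_{a\in S_{m-1}} .
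\]
Regard these counts, over all $n$ cells, as the observation on an edge $\{v,j\}$. Data processing and the Hellinger distance between Gaussian laws give
\[
\eta_{vj}\le\frac n{\sigma^2}\sum_{a\in S_{m-1}}\beta_{av}^2\le\frac{Cn\nu_v^2}{w\sigma^2}\le\frac{Cn\nu_v^2}{\kappa}.
\]

Apply Lemma~\ref{lem:perc} to the graph formed by $j$ and levels $0,\dots,m-2$. Its other edges still satisfy \eqref{eq:eta}. A path from $k$ to $j$ now has $i\ge m-2$ inner genes and weight at most $\delta^2\kappa^{-1}(Cn)^{i+1}w^{-2i}$. Summing as before, for $n\le c_0p$,
\begin{equation}\label{eq:famII}
\TV^2\le C\delta^2(n/\kappa)(n/p)^{m-2}.
\end{equation}
For $m=2$ the graph is a single edge, so \eqref{eq:famII} holds for every $n$.

\emph{Conclusion.} If $n\le c_0p$, then
\[
V_m\le C\max\{n^{-1}(p/n)^{m-1},\ (\kappa/n)(p/n)^{m-2}\},
\]
so the smaller of \eqref{eq:famI} and \eqref{eq:famII} is at most $C\delta^2/V_m$. If $m=2$ and $n>c_0p$, then $V_2\le C\kappa/n$, and \eqref{eq:famII} suffices. If $m=1$, use Family I with no inner genes. Its graph is a single edge, and \eqref{eq:eta} gives $\TV^2\le Cn\delta^2=C\delta^2/V_1$.
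\end{proof}

\section{Proofs of the results in Section~\ref{sec:limits}}

Take the priors of Lemma~\ref{lem:lift}, and put $\vartheta=\delta\theta^\circ_{jk}$. Since $(x-\vartheta)^2+(x+\vartheta)^2\ge2\vartheta^2$ for every real $x$, each estimator has average squared error at least $\vartheta^2\int\min(dP_+,dP_-)$. Therefore
\begin{equation}\label{eq:twopoint}
\cR_L^2\ge\vartheta^2\{1-\TV(P_+,P_-)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
For the upper bound, use Theorem~\ref{thm:upper} if $V_L\le1$. Otherwise use the estimator zero, whose error is at most $r$.

For the lower bound, take the $L$-relay from Lemma~\ref{lem:relay}(i). It has $L+1$ nodes, and hence depth at most $L$. Let $c_0$ be its constant in Lemma~\ref{lem:lift}. If $L\le2$ or $n\le c_0p$, that lemma gives $\TV^2\le C\delta^2/V_L$. Otherwise $V_L\le CV_2$, and the $2$-relay gives the same bound. Choose $\delta=c_1\min(1,V_L^{1/2})$, with $c_1\le1$ small enough that $\TV\le1/2$, and apply \eqref{eq:twopoint}.
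\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Use the priors of the preceding proof, built from a relay of norm at most $r/2$. That relay has $m\ge2$, so $B^s_{jk}=0$. Add $\vartheta$ to the $(j,k)$ entry of every $\Theta^s$, and keep the law of $\Lambda$. The norm is now at most $r$, the depth does not increase, and $\theta_{jk}$ equals $2\vartheta$ under one prior and zero under the other.

Since $k$ has no parents and $j$ has no children, the only total effect that changes is $B_{jk}$, which becomes $\vartheta$ for every $s$. The counts of gene $j$ in group $k$ remain independent of the signs and of all other data. So $\TV\le1/2$ still holds, and the two error probabilities of any test sum to at least $1/2$. Take $c=c_1|\theta^\circ_{jk}|$, minimized over the two relays that may be used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
If $r<1$ and $V_d\to0$, Theorem~\ref{thm:upper} gives $\limsup\cR_\infty\le r^{d+1}$. For every $r$, the estimator zero gives $\cR_\infty\le r$.

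For the lower bound, note that $V_{d+1}\le(M^2+1)(p/n)(1+p/n)^{d-1}$. Thus $V_{d+1}\to\infty$ forces $p/n\to\infty$. Fix $\varepsilon>0$, and take the $(d+1)$-relay from Lemma~\ref{lem:relay}(ii), which does not depend on $(n,p,\kappa)$. Lemma~\ref{lem:lift} eventually applies with $\delta=1$, and it gives $\TV^2\le C/V_{d+1}\to0$. By \eqref{eq:twopoint},
\[
\liminf\cR_\infty\ge r\min(r,1)^d-\varepsilon .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
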